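\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{The Local Solutions in Optimal Control of the Obstacle Problem: A Complete Classification for Nondegenerate Data and Small Tikhonov Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tracking-type optimal control of the obstacle problem in dimensions $d\le3$, without control constraints. The obstacle $\psi$ and the desired state $y_d$ are assumed to be smooth, to be compatible on the boundary, and to satisfy two nondegeneracy conditions that hold generically. We prove that, for every sufficiently small Tikhonov parameter, there are exactly $2^m$ local solutions. Here $m$ is the number of components of $\{y_d>\psi\}$ that stay away from the boundary and on whose closure $\Delta\psi<0$. Every local solution satisfies a quadratic growth condition, and exactly one is global. A strongly stationary point is locally optimal if and only if its contact set contains or misses each of the $m$ components. In this regime, the sufficient second-order condition of Christof and Wachsmuth is also necessary. The proof combines two Liouville theorems with a necessary second-order condition that requires no regularity of the contact set.
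\end{abstract}

\noindent\textbf{Keywords:} obstacle problem, optimal control, local solutions, second-order condition, strong stationarity, quadratic growth, singular perturbation

\noindent\textbf{MSC:} 35B25, 35J86, 49J40, 49K21

\section{Introduction}

We are interested in the set of all local solutions of
\begin{equation}\label{P}\tag{P}
\begin{aligned}
\text{Minimize}\quad& \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\\
\text{w.r.t.}\quad&(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\
\text{s.t.}\quad& y\in K,\quad\langle-\Delta y-u,v-y\rangle\ge0\quad\forall v\in K,
\end{aligned}
\end{equation}
where $K:=\{v\in H_0^1(\Omega)\mid v\ge\psi\}$. The assumptions on the data are listed in Section~\ref{sec:2}. Since \eqref{P} is nonsmooth and nonconvex, one can in general only expect to compute stationary points. This raises three questions. Which stationary points are local solutions? How many local solutions are there? Which of them are global?

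The literature answers these questions mostly by sufficient conditions. Mignot \cite{Mi} proved that local solutions are strongly stationary, and that \eqref{P} is convex if $y_d\le\psi$. Kunisch and D.~Wachsmuth \cite{KW} obtained local optimality, and Ahmad Ali, Deckelnick and Hinze \cite{ADH} global optimality, from sign and size conditions on the multipliers. The work closest to ours is that of Christof and G.~Wachsmuth \cite{CW}. They unified and weakened these conditions, computed stationary controls on the contact set, and deduced that \eqref{P} has a single local solution if $\psi$ is subharmonic. They also gave examples of strongly stationary points that are not locally optimal, and pointed out that necessary second-order conditions may be hard to obtain. Christof and Hafemeyer \cite{CH} showed that global solutions can be nonunique once a desired control is included in the objective. In numerical analysis, quadratic growth is usually imposed as an assumption, see, e.g., \cite{MT}.

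We answer all three questions for small $\alpha$, for smooth data that are compatible on $\partial\Omega$ and nondegenerate in the sense of Assumption~\ref{ass:nd}. No sign is imposed on $\Delta\psi$, and nothing is assumed about unknown quantities such as contact sets or multipliers. Call a component of $\{y_d>\psi\}$ \emph{trapping} if its closure lies in $\Omega\cap\{\Delta\psi<0\}$. On such a component, the state can either follow $y_d$ or lie flat on the obstacle. Our main result, Theorem~\ref{th:main}, says that these choices can be made independently, that each of them gives exactly one local solution, and that there are no others. Thus $m$ trapping components produce exactly $2^m$ local solutions. Local optimality of a strongly stationary point is then equivalent to quadratic growth, to the sufficient condition of \cite{CW}, and to a property that can be read off from the contact set.

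The difficulty is to exclude all further candidates. The radius of optimality of a local solution may be arbitrarily small, so comparison with distant competitors is not available. First-order conditions do not suffice either, since they admit continua of states with tiny detached regions. We start from the observation in \cite{CW} that \eqref{P} can be rewritten as a fourth-order problem with a penalty on the volume of the inactive set. This functional is of the biharmonic Alt--Caffarelli type studied in \cite{DKV,LN}, and it is smooth along deformations of the domain, whatever the contact set looks like. We average its second variation over oscillating stretchings in all directions. The idea of averaging second variations goes back to Lawson and Simons \cite{LS}. Here, the leading term of the average is negative precisely for $d\le3$, and this rules out small detached regions. What remains is a boundary layer analysis at the length scale $\alpha^{1/4}$, which is familiar from linear-quadratic control \cite{Li}.

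The paper is organized as follows. Section~\ref{sec:2} fixes the setting and recalls what we need from \cite{Mi,CW}. Section~\ref{sec:3} contains the necessary second-order condition, which does not need $\alpha$ to be small. Section~\ref{sec:4} classifies the relevant blow-up limits of strongly stationary points as $\alpha\searrow0$, and Section~\ref{sec:5} transfers this information back to \eqref{P}. The main theorem is stated and proved in Section~\ref{sec:6}. Section~\ref{sec:7} shows that it has no analogue for strongly stationary points.

\section{Notation, Problem Setting and Preliminaries}\label{sec:2}

We write $v^\pm:=\max(\pm v,0)$, $\one_A$ for the indicator function of $A$, and $B_r(x)$ for open balls. The abbreviation q.e.\ refers to the $H^1$-capacity and to quasi-continuous representatives. We often use that the first and second derivatives of an $H^2$-function vanish a.e.\ on its zero set.

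\begin{assumption}[Standing Assumptions]
The dimension is $d\in\{1,2,3\}$, and $\Omega\subset\R^d$ is a bounded domain that is convex or of class $C^{1,1}$. The functions $\psi$ and $y_d$ belong to $C^\infty(\R^d)$, $\psi\le0$ on $\partial\Omega$, and $0<\alpha\le1$.
\end{assumption}

Let $S:u\mapsto y$ be the solution map of the obstacle problem and let $J(u)$ be the reduced objective of \eqref{P}. Local optimality refers to the $L^2$-norm of the control. We put
\[
w_d:=y_d-\psi,\qquad f:=-\Delta\psi,\qquad g:=w_d+\alpha\Delta f,\qquad \eps:=(4\alpha)^{1/4}.
\]
With a control $u$ we associate
\[
y:=S(u),\qquad w:=y-\psi,\qquad \Lambda:=\{x\in\Omega\mid w(x)=0\},\qquad\lambda:=-\Delta y-u,
\]
and the critical cone
\[
\CC:=\{z\in H_0^1(\Omega)\mid z\ge0\text{ q.e.\ on }\Lambda,\ z=0\text{ a.e.\ on }\{\lambda>0\}\}.
\]
The control is \emph{strongly stationary} if $p:=-\alpha u$ and $\eta:=y-y_d+\Delta p$ satisfy
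\[
p\in\CC,\qquad\langle\eta,z\rangle\ge0\quad\forall z\in\CC .
\]

\begin{assumption}[Compatibility and Nondegeneracy]\label{ass:nd}~
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item At each point of $\partial\Omega$, either $y_d<\psi$ or $y_d-\psi>2|y_d|$.
\item $\nabla w_d\ne0$ on $\Omega\cap\{w_d=0\}$.
\item If $D$ is a component of $\Omega\cap\{w_d>0\}$ with $\overline D\subset\Omega$, then either $\Delta\psi<0$ on $\overline D$, or $D$ contains a ball on which $\Delta\psi\ge0$.
\end{enumerate}
The components of the first kind in \textup{(A3)} are called \emph{trapping} and are denoted by $D_1,\dots,D_m$, where $m\ge0$.
\end{assumption}

This assumption is needed only from Section~\ref{sec:5} on. By (A1) and (A2), the set $\Omega\cap\{w_d=0\}$ is a compact hypersurface, so the number of components is finite.

\begin{remark}[Genericity]
Condition \textup{(A1)} holds, for instance, if $y_d=0>\psi$ on $\partial\Omega$. Suppose that $\Omega\cap\{\Delta\psi\ge0\}$ lies in the closure of its interior. This is the case if $\psi$ is subharmonic or if zero is a regular value of $\Delta\psi$. Then \textup{(A2)} and \textup{(A3)} hold on a $C^1$-open and $C^\infty$-dense subset of the desired states that satisfy \textup{(A1)}. Openness follows from the implicit function theorem. For density, add $t\chi$ to $y_d$, where $\chi\in C_c^\infty(\Omega)$ equals one near $\Omega\cap\{w_d=0\}$. Sard's theorem gives \textup{(A2)} for almost all small $t$. A further small increase of $t$ enlarges every component and gives \textup{(A3)}.
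\end{remark}

The following facts hold for every $y_d\in L^2(\Omega)$. They are taken from \cite[Section~2 and Theorems~3.3 and~4.3]{CW}. Part (ii) goes back to \cite{Mi}, and the second half of (iv) to \cite{ADH}.

\begin{theorem}[Known Results]\label{th:known}~
\begin{enumerate}
\item For $u\in L^2(\Omega)$, we have $\|y\|_{H^2}\le C(1+\|u\|_{L^2})$, $\lambda\ge0$, and $\lambda=0$ a.e.\ outside $\Lambda$. The map $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is Lipschitz continuous and directionally differentiable. Problem \eqref{P} has a global solution.
\item Local solutions are strongly stationary. Strongly stationary controls satisfy $(y-y_d,S'(u;h))_{L^2}+\alpha(u,h)_{L^2}\ge0$ for all $h\in L^2(\Omega)$.
\item For $y\in K\cap H^2(\Omega)$, the control $u_y:=-\Delta y-f^+\one_{\{y=\psi\}}$ satisfies $S(u_y)=y$. If $u$ is strongly stationary, then $u=u_y$, i.e., $\lambda=f^+\one_\Lambda$.
\item Let $u$ be strongly stationary and suppose that, for some $\beta\ge0$,
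\begin{equation}\label{eq:comp}
p+\beta w\ge0\ \text{ a.e.\ in }\Omega,\qquad\eta+\beta\lambda\ge0\ \text{ in }H^{-1}(\Omega).
\end{equation}
Then there are $c,r>0$ such that
\begin{equation}\label{eq:growth}
J(v)\ge J(u)+c\|v-u\|_{L^2}^2\qquad\text{whenever }\|v-u\|_{L^2}<r.
\end{equation}
If \eqref{eq:comp} holds with $\beta=\sqrt\alpha$, then \eqref{eq:growth} holds with $r=\infty$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Admissible Test Functions]\label{lem:test}
Let $u$ be strongly stationary and let $z\in H_0^1(\Omega)$. If $z=0$ q.e.\ on $\Lambda$, then $\langle\eta,z\rangle=0$. If $z=bp$ with $0\le b\in L^\infty(\Omega)$, then $\langle\eta,z\rangle\ge0$. Moreover,
\begin{equation}\label{eq:EL}
\int_\Omega\alpha\,\Delta w\,\Delta(\varphi w)+\varphi w^2\,dx=\int_\Omega\varphi gw\,dx\qquad\forall\varphi\in C_c^\infty(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
In the first case, $\pm z\in\CC$. In the second case, $z\ge-\|b\|_{L^\infty}p^-$ holds a.e.\ and hence q.e., and $z$ vanishes a.e.\ where $p$ does. So $z\in\CC$. For \eqref{eq:EL}, take $z=\varphi w$ and use $p=\alpha(\Delta w-f+\lambda)$ and $\lambda\,\Delta(\varphi w)=0$ a.e.
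\end{proof}

We next describe the variations that we will use. Let $O\subset\Omega$ be open with $f>0$ in $O$, and let $a\in C_c^\infty(O)$. Let $\Phi_t$ be a smooth family of diffeomorphisms that equal the identity for $t=0$ and outside a fixed compact subset of $O$. For a strongly stationary $u$ and small $|t|$, define
\[
w_t:=\big((1+ta)w\big)\circ\Phi_t^{-1},\qquad u_t:=u_{\psi+w_t}.
\]
Then $u_t\to u$ in $L^2(\Omega)$ as $t\to0$. Since $\|u_y\|_{L^2}^2=\|\Delta y\|_{L^2}^2-\int_{\{y=\psi\}}(f^+)^2\,dx$, an integration by parts and a change of variables give
\begin{equation}\label{eq:var}
\begin{aligned}
J(u_t)=\mathrm{const}+\int_O\Big[&\frac\alpha2\big|L_t((1+ta)w)\big|^2+\frac12(1+ta)^2w^2\\
&-g(\Phi_t)(1+ta)w+\frac\alpha2f(\Phi_t)^2\one_{\{w>0\}}\Big]\det D\Phi_t\,dx .
\end{aligned}
\end{equation}
Here
\[
L_tv:=\big(\Delta(v\circ\Phi_t^{-1})\big)\circ\Phi_t=(D\Phi_t)^{-1}(D\Phi_t)^{-\top}:D^2v+b_t\cdot\nabla v,
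\]
where $b_t$ is linear in $D^2\Phi_t$ with coefficients that depend smoothly on $D\Phi_t$. In particular, $t\mapsto J(u_t)$ is smooth for every contact set.

\section{A Necessary Second-Order Condition: No Small Detachments}\label{sec:3}

Where $g<0$, the objective pushes the state down, and a state close to the obstacle can be expected to touch it. The second case of the next theorem says that local solutions behave in the same way where the objective pulls the state up.

\begin{theorem}[Absence of Small Detachments]\label{th:clear}
For every $\kappa>0$ there is $\tau>0$, independent of $\alpha$, with the following property. Let $R\le1$, $B_{2R}(x_0)\subset\Omega$, and $w\le\tau\min(1,R^4/\alpha)$ in $B_{2R}(x_0)$. Then $w=0$ in $B_R(x_0)$ in each of the following cases:
\begin{enumerate}
\item $u$ is strongly stationary and $g\le-\kappa$ in $B_{2R}(x_0)$;
\item $u$ is a local solution, and $g\ge\kappa$ and $f\ge\kappa$ in $B_{2R}(x_0)$.
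\end{enumerate}
\end{theorem}

\begin{proof}
All balls are centered at $x_0$. Let $R\le r<r+\delta\le2R$, and choose $\phi\in C_c^\infty(B_{r+\delta})$ with $\phi=1$ in $B_r$ and $|D^j\phi|\le C\delta^{-j}$ for $j\le2$. Let $M\ge1$ be a number to be fixed below, put $k:=M/\delta$, and assume $\tau\le1/M$. Define
\begin{gather*}
E(r):=\int_{B_r}\alpha|D^2w|^2+w\,dx,\qquad T:=k|\nabla w|+k^2w,\\
\mathcal R:=\frac1ME(r+\delta)+M\alpha\int_{B_{r+\delta}}T^2\,dx .
\end{gather*}
Until $M$ is fixed, constants do not depend on it. We have $w^2\le w/M$ and $|D^2w|T\le|D^2w|^2/M+MT^2$. Hence \eqref{eq:EL} with $\varphi=\phi^2$ and an integration by parts yield
\begin{equation}\label{eq:bal}
\int\phi^2gw\,dx=\alpha\int\phi^2|\Delta w|^2\,dx+O(\mathcal R)=\alpha\int\phi^2|D^2w|^2\,dx+O(\mathcal R).
\end{equation}

\emph{Step 1: $E(r)\le C\mathcal R$.} In case (i), this follows from \eqref{eq:bal} and the sign of $g$. In case (ii), by \eqref{eq:bal}, it suffices to prove
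\begin{equation}\label{eq:goal}
\alpha\int\phi^2|\Delta w|^2\,dx\le C\mathcal R .
\end{equation}
For a unit vector $e$ and $\vartheta\in\{0,\pi/2\}$, put
\[
\xi:=k^{-1}\phi\sin(k\,e\cdot x+\vartheta),\qquad s:=\phi\cos(k\,e\cdot x+\vartheta),\qquad\gamma:=4/d .
\]
We use \eqref{eq:var} with
\[
a:=\gamma s,\qquad\Phi_t(x):=x+\Big(t\xi-t^2\xi^2\frac{\partial_ef}{f}\Big)e .
\]
By local optimality, the coefficient of $t^2$ in \eqref{eq:var} is nonnegative. The correction of order $t^2$ in $\Phi_t$ is chosen such that
\[
f(\Phi_t)^2\det D\Phi_t=f^2+t\,\partial_e(f^2\xi)+O(t^3).
\]
Thus the volume term does not contribute to this coefficient.

For the other terms, note that the Taylor coefficients in $t$ of $\Phi_t-\mathrm{id}$ and of $D\Phi_t-(\mathrm{Id}+ts\,e\otimes e)$ are $O(1/M)$, that those of $D^2\Phi_t$ are $O(k)$, and that $|D^ja|\le Ck^j$. Therefore, with $w_{ee}:=\partial_e^2w$,
\[
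L_t((1+ta)w)=(1+\gamma ts)\big(\Delta w+(-2ts+3t^2s^2)w_{ee}\big)+t\rho_1+t^2\rho_2+O(t^3),
\]
where $|\rho_1|+|\rho_2|\le C(|D^2w|/M+T)$. Moreover, $\det D\Phi_t=1+ts$ up to coefficients of size $O(1/M)$. Collecting the terms of order $t^2$, we obtain
\[
0\le\int s^2\Big\{\alpha\big[(\gamma^2+2\gamma)|\Delta w|^2+(2-8\gamma)\,w_{ee}\Delta w+4w_{ee}^2\big]-2\gamma gw\Big\}\,dx+C\mathcal R .
\]
Adding the inequalities for the two values of $\vartheta$ replaces $s^2$ by $\phi^2$. We then average over $e$. The averages of $w_{ee}$ and $w_{ee}^2$ are
\[
\frac{\Delta w}{d}\qquad\text{and}\qquad\frac{|\Delta w|^2+2|D^2w|^2}{d(d+2)} .
\]
Together with \eqref{eq:bal}, this gives
\[
0\le\Big(\gamma^2+\frac{2-8\gamma}{d}+\frac{12}{d(d+2)}\Big)\alpha\int\phi^2|\Delta w|^2\,dx+C\mathcal R .
\]
The factor in parentheses equals $-2(16-d^2)/(d^2(d+2))$ and is negative for $d\le3$. This proves \eqref{eq:goal}.

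\emph{Step 2: Iteration.} The rest is an energy argument for compact support in the spirit of \cite{Be}. On a ball of radius at least $\ell$, we have $\|\nabla w\|_{L^2}^2\le C(\ell^2\|D^2w\|_{L^2}^2+\ell^{-2}\|w\|_{L^2}^2)$. With $\ell=1/(Mk)$, Step~1 becomes
\[
E(r)\le\frac CME(r+\delta)+CM^7\alpha\delta^{-4}\int_{B_{r+\delta}}w^2\,dx .
\]
Fix $M$ with $C/M\le1/2$. The standard absorption lemma \cite[Lemma~6.1]{Gi} then removes the first term on the right. For $W(X):=\alpha R^{-4}w(x_0+RX)$ and $H(r):=\int_{B_r(0)}W^2\,dX$, we obtain
\[
\int_{B_r(0)}|D^2W|^2+W\,dX\le C\delta^{-4}H(r+\delta),\qquad1\le r<r+\delta\le2 .
\]
Since $H^2$ embeds into $L^\infty$, it follows that
\[
H(r)\le\|W\|_{L^\infty(B_r(0))}\|W\|_{L^1(B_r(0))}\le C\delta^{-6}H(r+\delta)^{3/2}.
\]
So $H_j:=H(1+2^{-j})$ satisfies $H_{j+1}\le C\,64^jH_j^{3/2}$ and $H_0\le C\tau^2$. For small $\tau$, this forces $H_j\to0$, see \cite[Lemma~7.1]{Gi}. Hence $H(1)=0$.
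\end{proof}

\section{Blow-Up Limits of Strongly Stationary Points}\label{sec:4}

From now on, constants are independent of $\alpha$ and of the strongly stationary control under consideration.

\begin{lemma}[Uniform Bound]\label{lem:bound}
There is $\Theta\in C(\overline\Omega)$, independent of $\alpha$ and with $\Theta=|y_d|$ on $\partial\Omega$, such that every strongly stationary control satisfies
\[
\big(|w-w_d|^2+p^2/\alpha\big)^{1/2}\le\Theta\quad\text{a.e.\ in }\Omega .
\]
\end{lemma}

\begin{proof}
We argue as for Kato's inequality. The function $Z:=(y-y_d,\,p/\sqrt\alpha)$ solves
\[
\Delta Z_1=Z_2/\sqrt\alpha-\lambda-\Delta y_d,\qquad\Delta Z_2=(\eta-Z_1)/\sqrt\alpha .
\]
Let $0\le\varphi\in C_c^\infty(\Omega)$, $\sigma>0$, and $n_\sigma:=(|Z|^2+\sigma)^{1/2}$. Test the $i$-th equation with $\varphi Z_i/n_\sigma$ and add. The terms containing $Z_1Z_2$ cancel, the $\eta$-term is nonnegative by Lemma~\ref{lem:test}, and $\sum_i\nabla Z_i\cdot\nabla(Z_i/n_\sigma)\ge0$. Since $0\le\lambda\le f^+$, we get
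\[
\int\nabla n_\sigma\cdot\nabla\varphi\,dx\le C_0\int\varphi\,dx,\qquad C_0:=\|f\|_{L^\infty}+\|\Delta y_d\|_{L^\infty}.
\]
Thus $-\Delta|Z|\le C_0$. By comparison, $|Z|\le\Theta$ for the solution of $-\Delta\Theta=C_0$ with boundary values $|y_d|$. This solution is continuous on $\overline\Omega$ because $\Omega$ is a Lipschitz domain.
\end{proof}

To localize, we use the weight $\zeta(X):=\exp(-\delta\sqrt{1+|X|^2})$ with $0<\delta\le1$. It satisfies $|\nabla\zeta|\le\delta\zeta$ and $|D^2\zeta|\le C\delta\zeta$. Put $\|v\|_*^2:=\int_{\R^d}|D^2v|^2+4v^2\,dX$. If $\|V\|_{H^2(B_1(X))}$ grows at most polynomially in $X$, the product rule gives
\begin{equation}\label{eq:coerc}
\int_{\R^d}\Delta V\,\Delta(\zeta^2V)+4\zeta^2V^2\,dX\ge(1-C\delta)\|\zeta V\|_*^2,\qquad C=C(d).
\end{equation}

\begin{lemma}[Local Bound]\label{lem:local}
Let $\Omega'\subset\Omega$ be compact. For small $\alpha$, every strongly stationary control satisfies
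\[
\|w(x_0+\eps\,\cdot)\|_{H^2(B_1(0))}\le C\big(w_d^+(x_0)+\eps\big)\qquad\forall x_0\in\Omega'.
\]
In particular, $w\le C(w_d^++\eps)$ in $\Omega'$.
\end{lemma}

\begin{proof}
Fix $\delta$ with $C\delta\le1/2$ in \eqref{eq:coerc}, and fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\Omega'$. In the variable $X=(x-x_0)/\eps$, let $V:=\chi w$ and use \eqref{eq:EL} with $\varphi=\zeta^2\chi^2$. The terms containing derivatives of $\chi$ are supported in $\{|X|\ge c/\eps\}$. They are exponentially small, because $\|w\|_{H^2(\Omega)}\le C\eps^{-2}$ by Lemma~\ref{lem:bound} and Theorem~\ref{th:known}(i). Since $V\ge0$, we obtain
\[
\tfrac12\|\zeta V\|_*^2\le4\int\zeta^2g^+V\,dX+C\eps^2 .
\]
The claim follows from $g^+(x_0+\eps X)\le w_d^+(x_0)+C\eps(1+|X|)$.
\end{proof}

The multiplier $\eta$ has no sign in general. The point of the next result is that, after blowing up, its only negative part is a bulk term on the contact set.

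\begin{proposition}[The Limit Problem]\label{prop:limit}
Let $\alpha_n\to0$, and let $u_n$ be strongly stationary for $\alpha_n$. Let the points $x_n$ lie in a compact subset of $\Omega$, and let $A_n\ge c(|w_d(x_n)|+\eps_n)$ with $c>0$. Then, along a subsequence,
\[
W_n:=w_n(x_n+\eps_n\,\cdot)/A_n\to W,\qquad G_n:=w_d(x_n+\eps_n\,\cdot)/A_n\to G
\]
locally uniformly in $\R^d$. The function $G$ is affine, $\|W\|_{H^2(B_1(X))}\le C(1+|X|)$, and there is a Radon measure $\mu$ such that
\begin{equation}\label{eq:limit}
W\ge0,\qquad\Delta^2W+4(W-G)\one_{\{W>0\}}=\mu\ge0,\qquad\mu(\{W>0\})=0 .
\end{equation}
\end{proposition}

\begin{proof}
Convergence and the growth bound follow from Lemma~\ref{lem:local}. Put $Q_n:=4p_n(x_n+\eps_n\,\cdot)/(\eps_n^2A_n)$. Then $\Delta W_n=Q_n+O(\eps_n)$ in $L^\infty$, and $\Delta Q_n=-4(W_n-G_n)$ in $\{W_n>0\}$. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:theta}
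\int\nabla Q_n\cdot\nabla\big(\varphi\,\theta(Q_n)\big)\,dX\le4\int(W_n-G_n)\,\varphi\,\theta(Q_n)\,dX
\end{equation}
for all test functions $\varphi\ge0$ and all nondecreasing, continuous, piecewise affine $\theta$ with $\theta(0)=0$. Taking $\theta(t)=t$ and $\varphi$ the square of a cutoff function, we see that $Q_n$ is bounded in $H^1_{\rm loc}$. Hence $Q_n\rightharpoonup Q:=\Delta W$ in $H^1_{\rm loc}$, and $\Delta Q=-4(W-G)$ in $\{W>0\}$. Inequality \eqref{eq:theta} passes to the limit by weak lower semicontinuity, since $\theta'(Q_n)|\nabla Q_n|^2=|\nabla\int_0^{Q_n}\sqrt{\theta'}\,|^2$.

Choosing $\theta(t)=\pm\min(t^\pm/\sigma,1)$ and letting $\sigma\searrow0$ gives $\Delta Q^\pm\ge-4|W-G|$. So, locally, $Q^\pm+C|X|^2$ are nonnegative subharmonic functions. Consequently, $Q$ is locally bounded, $\nu:=\Delta Q$ is a signed Radon measure, and the spherical means of $Q$ have a finite limit $\tilde Q(X)$ at every point $X$. It remains to show that $\nu\ge0$ on $\{W=0\}$. We split this set according to the sign of $\tilde Q$.

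The radial mollifications of $Q$ converge to $Q$ in $H^1_{\rm loc}$, and to $\tilde Q$ pointwise and locally boundedly. Thus the limit of \eqref{eq:theta} with $\theta(t)=t$ says that the measure $\tilde Q\,(\nu+4(W-G)\,dX)$ is nonnegative. The set $\{W=0,\ \tilde Q>0\}$ is a Lebesgue null set, because $\Delta W=0$ a.e.\ on $\{W=0\}$. Hence $\nu\ge0$ on this set.

On the rest we use a mean value argument similar to those for the biharmonic obstacle problem in \cite{CF}. Suppose that $\nu^-(\{W=0,\ \tilde Q\le0\})>0$. By the Besicovitch differentiation theorem, this set contains a point $X$ with $\nu(B_r(X))<0$ for all small $r$. The spherical means of $Q$ about $X$ then decrease strictly from $\tilde Q(X)\le0$, so they are negative for small $r$. Since $\Delta W=Q$, the spherical means of $W$ decrease strictly from $W(X)=0$. This contradicts $W\ge0$.
\end{proof}

The one-dimensional transition from contact to tracking is described by
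\[
W_*(t):=\begin{cases}t-1+e^{-t}\cos t,&t>0,\\0,&t\le0.\end{cases}
\]
This function is $C^2$, its third derivative jumps by $2$ at zero, and $W_*'(t)\ge1-e^{-t}(1+t)>0$ for $t>0$. We will use the numerical inequality
\begin{equation}\label{eq:num}
4e^{-\pi/2}<\tfrac32\big(\tfrac\pi2-1\big)=\tfrac32W_*(\pi/2).
\end{equation}
Treating $t\le\pi/2$ and $t>\pi/2$ separately, one also finds
\begin{equation}\label{eq:margin}
2W_*(t)>t-1\qquad\forall t\in\R .
\end{equation}

\begin{theorem}[Liouville Theorems]\label{th:liou}
Let $W\in H^2_{\rm loc}(\R^d)$ solve \eqref{eq:limit} and satisfy $\|W\|_{H^2(B_1(X))}\le C(1+|X|)$.
\begin{enumerate}
\item If $G\equiv1$, then $W\equiv0$ or $W\equiv1$.
\item If $G=X_1-1$ and $W>0$ in $\{X_1>L\}$ for some $L>0$, then $W=W_*(X_1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The test functions below are justified by cutting off at infinity, since all terms involving measures have a sign.

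Ad (i): Let $V:=W-1$ and $\omega:=\{W>0\}$. Both $\nabla V$ and $\Delta V$ vanish a.e.\ outside $\omega$, and $V=-1$ on the support of $\mu$. Testing \eqref{eq:limit} with $\zeta^2V$ gives
\[
\int_\omega\zeta^2\big(|\Delta V|^2+4V^2\big)\,dX\le C\delta\int_\omega\zeta^2|\Delta V|\big(|\nabla V|+|V|\big)\,dX .
\]
An integration by parts gives
\[
\int_\omega\zeta^2|\nabla V|^2\,dX\le\int_\omega\zeta^2|V|\big(|\Delta V|+2\delta|\nabla V|\big)\,dX .
\]
For small $\delta$, these inequalities force $V=0$ in $\omega$. So the continuous function $W$ takes only the values $0$ and $1$, and is constant.

Ad (ii): Regard $W_*$ as a function of $X_1$. Then $\Delta^2W_*+4(W_*-G)=\mu_*$, where
\[
\mu_*:=2\,\mathcal H^{d-1}|_{\{X_1=0\}}+4(1-X_1)\one_{\{X_1<0\}}\,dX\ge0 .
\]
Put $V:=W-W_*$ and $\Sigma:=\{W=0\}$. Subtracting the equations yields
\[
\Delta^2V+4V=\mu-\mu_*-4G\one_\Sigma .
\]
We have $V=-W_*\le0$ on $\Sigma$, and $V=W\ge0$ on the support of $\mu_*$. Testing with $\zeta^2V$ and using \eqref{eq:coerc}, we obtain
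\begin{equation}\label{eq:liou}
(1-C\delta)\|\zeta V\|_*^2\le4\int_\Sigma\zeta^2GW_*\,dX .
\end{equation}

We estimate the right-hand side along lines parallel to the $X_1$-axis. Let $\delta$ be so small that $e^{2\delta L}\le1.1$. A line contributes only if it meets $\Sigma\cap\{X_1>0\}$. On such a line, write $t=X_1$ and $v:=\zeta V$, let $s\in(0,L]$ be the last point of $\Sigma$, and put
\[
b:=v(s)^2=\zeta(s)^2W_*(s)^2,\qquad a:=4\int_{\Sigma\cap(0,s)}v^2\,dt .
\]
Since $W_*$ is nondecreasing, $a\le5Lb$. For $t>0$ we have $G-W_*=-e^{-t}\cos t\le e^{-t}\one_{\{t>\pi/2\}}$. Hence, by \eqref{eq:num},
\[
4\int_\Sigma\zeta^2GW_*\,dt\le a+1.1\,\zeta(s)^2W_*(s)\cdot4e^{-\pi/2}\,\one_{\{s>\pi/2\}}\le a+1.7\,b .
\]
On almost every line, $v\in H^2(\R)$, and
\[
\int_s^\infty (v'')^2+4v^2\,dt=\int_s^\infty(v''+2v'+2v)^2\,dt+2\big(v'(s)+v(s)\big)^2+2v(s)^2 .
\]
Therefore $\int_\R(v'')^2+4v^2\,dt\ge a+2b$. Integrating over all lines, we see that the right-hand side of \eqref{eq:liou} is at most
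\[
\frac{5L+1.7}{5L+2}\,\|\zeta V\|_*^2 .
\]
The factor is less than one and does not depend on $\delta$. For small $\delta$, we conclude that $V=0$.
\end{proof}

\section{Structure of Strongly Stationary Points for Small Tikhonov Parameters}\label{sec:5}

In this section and the next, Assumption~\ref{ass:nd} is in force. Fix $\kappa>0$ such that $\{x\in\overline\Omega\mid|w_d(x)|\le3\kappa\}$ lies in $\Omega$ and contains no critical point of $w_d$. For $|t|\le2\kappa$, the gradient flow of $w_d$ gives a bijection $D\mapsto D(t)$ from the components of $\Omega\cap\{w_d>0\}$ to those of $\Omega\cap\{w_d>t\}$, under which $D$ and $D(t)$ are nested. We put
\[
N_i:=D_i(-2\kappa),\qquad i=1,\dots,m .
\]
We decrease $\kappa$ so that $f\ge\kappa$ on every $N_i$, and once more in Lemma~\ref{lem:layer}. The final value depends only on the data. For $I\subset\{1,\dots,m\}$, define
\[
N_I:=\bigcup_{i\in I}N_i,\qquad w_0^I:=w_d^+\one_{\Omega\setminus N_I}.
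\]
The \emph{pattern} of a control $u$ is the set $I(u):=\{i\mid D_i\cap\Lambda\ne\emptyset\}$.

\begin{proposition}[Asymptotic Structure]\label{prop:str}
There is $c>0$ such that, for small $\alpha$, every strongly stationary control satisfies
\begin{enumerate}
\item $2w-w_d\ge c\eps$ in $\Omega\setminus N_{I(u)}$;
\item $w=0$ in $N_i\cap\{w_d\le-\kappa\}$ for $i=1,\dots,m$.
\end{enumerate}
Moreover, as $\alpha\to0$,
\begin{equation}\label{eq:conv}
w-w_0^{I(u)}\to0\quad\text{locally uniformly in $\Omega$, uniformly with respect to $u$.}
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:bound} gives $2w-w_d\ge\max(-w_d,\,w_d-2\Theta)$. By (A1), there are $c_0>0$ and a compact set $\Omega'\subset\Omega$ such that
\begin{equation}\label{eq:bdry}
2w-w_d\ge c_0\quad\text{in }\Omega\setminus\Omega' .
\end{equation}

We claim that, for every compact $\Omega''\subset\Omega$ and every $\sigma>0$, there is $L>0$ with
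\begin{equation}\label{eq:dich}
\operatorname{dist}\big(w/w_d,\{0,1\}\big)\le\sigma\quad\text{in }\Omega''\cap\{w_d>L\eps\}.
\end{equation}
Otherwise, \eqref{eq:dich} fails at points $x_n\in\Omega''$ with $w_d(x_n)/\eps_n\to\infty$. Proposition~\ref{prop:limit} with $A_n=w_d(x_n)$ then produces a limit that contradicts Theorem~\ref{th:liou}(i).

Fix $L$ for $\Omega''=\Omega'$ and $\sigma=1/4$. Let $D$ be a component of $\Omega\cap\{w_d>0\}$, and let $\alpha$ be small. On the connected set $D(L\eps)$, the quotient $w/w_d$ never equals $1/2$, by \eqref{eq:bdry} and \eqref{eq:dich}. We call $D$ \emph{lifted} if the quotient exceeds $1/2$ there, and \emph{stuck} otherwise.

If $\overline D$ meets $\partial\Omega$, then $D$ is lifted by \eqref{eq:bdry}. The same is true, for small $\alpha$, if $\lambda=0$ on a fixed ball $B\Subset D$. Indeed, a fixed nonzero $0\le\varphi\in C_c^\infty(B)$ then belongs to $\CC$, so Lemma~\ref{lem:bound} gives
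\[
\int(w-w_d)\varphi\,dx\ge-\int p\,\Delta\varphi\,dx\ge-C\sqrt\alpha ,
\]
which is impossible for a stuck component. Since $\lambda=f^+\one_\Lambda$, it follows from (A3) that every stuck component is one of the $D_i$ with $i\in I(u)$. Let $I'\subset I(u)$ be the set of indices of the stuck components.

We now prove (i) with $I'$ in place of $I(u)$. If this fails, there are $\alpha_n\to0$, strongly stationary controls $u_n$, and points $x_n\in\Omega\setminus N_{I'_n}$ with
\[
2w_n(x_n)-w_d(x_n)\le\eps_n/n .
\]
For large $n$, we have $x_n\in\Omega'$ by \eqref{eq:bdry}, and $w_d(x_n)\ge-\eps_n$. Also $w_d(x_n)\le L\eps_n$, since otherwise $w_n(x_n)\ge\frac34w_d(x_n)$. Thus $x_n\in D(-2\kappa)$ for a lifted component $D$. Apply Proposition~\ref{prop:limit} with $A_n=\eps_n|\nabla w_d(x_n)|$. The limit satisfies $|\nabla G|=1$, $2W(0)\le G(0)$, and $W\ge G/2$ wherever $G$ is sufficiently large. After a rigid motion, Theorem~\ref{th:liou}(ii) yields $W=W_*(G+1)$. This contradicts \eqref{eq:margin}.

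In particular, $w>0$ on every lifted component. So $I'=I(u)$, and (i) is proved. For \eqref{eq:conv}, fix a small $t>0$, and use Lemma~\ref{lem:local} on $\{w_d\le t\}$ and \eqref{eq:dich} on $\{w_d>t\}$. Finally, Lemma~\ref{lem:local} gives $w\le C\eps$ in a fixed neighborhood of the closure of $N_i\cap\{w_d\le-\kappa\}$. So (ii) follows from Theorem~\ref{th:clear}(i), applied with $R=\eps$ and $\kappa/2$.
\end{proof}

Theorem~\ref{th:clear} does not apply near $\partial D_i$, where $g$ changes sign. There we use that a small detached region lowers its cost by drifting into $D_i$.

\begin{lemma}[No Detachment in a Thin Layer]\label{lem:layer}
If $\kappa$ is chosen small enough, the following holds for small $\alpha$. If $u$ is strongly stationary and $w=0$ in $N_i\cap\{|w_d|\ge\kappa\}$, then $w=0$ in $N_i$.
\end{lemma}

\begin{proof}
Near $\partial D_i$, we have $f>0$ and $\nabla w_d\ne0$. So, for a large $M$, the field $\xi:=e^{-Mw_d}\nabla w_d$ satisfies
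\[
\dv(f^2\xi)\le0,\qquad\xi\cdot\nabla w_d\ge c>0
\]
in a neighborhood of $\partial D_i$ that does not depend on $\kappa$. For small $\kappa$, this neighborhood contains the compact set $N_i\cap\{|w_d|\le\kappa\}$, and hence the support of $v:=w\one_{N_i}$. We cut off $\xi$, without changing it near this compact set, so that it has compact support in $N_i$. Let $u_t$ be as in \eqref{eq:var}, with $O=N_i$, $a=0$, and $\Phi_t=\mathrm{id}+t\xi$.

In $N_i$, we have $u_t\circ\Phi_t=(f(\Phi_t)-L_tw)\one_{\{w>0\}}=u+O(t)$ in $L^2$. Since $u\in H_0^1(\Omega)$, it follows that $\|u_t-u\|_{L^2}\le C|t|$. Let $t_n\to0$ be such that $(u_{t_n}-u)/|t_n|\rightharpoonup h$ in $L^2(\Omega)$. The convergence is strong in $H^{-1}(\Omega)$, so Theorem~\ref{th:known}(i) and (ii) give
\[
\frac{J(u_{t_n})-J(u)}{|t_n|}\to(y-y_d,S'(u;h))_{L^2}+\alpha(u,h)_{L^2}\ge0 .
\]
This holds for both signs of $t_n$, so the derivative of \eqref{eq:var} at $t=0$ vanishes. The volume term contributes $\frac\alpha2\int_{\{v>0\}}\dv(f^2\xi)\,dx\le0$ to this derivative. Hence
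\[
\int(\xi\cdot\nabla g)\,v\,dx\le C\Big(\alpha\|\Delta v\|_{L^2}^2+\|v\|_{L^2}^2+\int|g|v\,dx\Big).
\]
The constant involves $\xi$ only near the support of $v$, and is independent of $\kappa$. By \eqref{eq:EL}, $\alpha\|\Delta v\|_{L^2}^2+\|v\|_{L^2}^2=\int gv\,dx$. Since $|g|\le\kappa+C\alpha$ on the support of $v$, we get $(c-C\kappa-C\alpha)\int v\,dx\le0$. Thus $v=0$ for small $\kappa$ and $\alpha$.
\end{proof}

The last ingredient turns a lower bound for the state into sign conditions for the multipliers. It holds for all $\alpha>0$ and all $y_d\in L^2(\Omega)$, without Assumption~\ref{ass:nd}.

\begin{lemma}[A Primal Criterion for Global Optimality]\label{lem:cert}
Let $u$ be strongly stationary with $2w\ge w_d+\sqrt\alpha f$ a.e.\ in $\Omega$. Then $p+\sqrt\alpha\,w\ge0$ and $\eta\ge\sqrt\alpha\,\lambda$. In particular, \eqref{eq:growth} holds with $r=\infty$.
\end{lemma}

\begin{proof}
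Put $\beta:=\sqrt\alpha$, $q:=p+\beta w$, $\pi:=\eta-\beta\lambda$, and $k:=2w-w_d-\beta f\ge0$. The state and adjoint equations combine to
\[
-\Delta q+q/\beta=k-\pi .
\]
Since $0\le q^-\le p^-$, the function $q^-$ belongs to $H_0^1(\Omega)$ and vanishes q.e.\ on $\Lambda$. So $\langle\pi,q^-\rangle=0$, and testing with $q^-$ gives $q\ge0$.

Let $0\le\varphi\in C_c^\infty(\Omega)$ and $\theta_\sigma:=\min(q/\sigma,1)$. We have $q=0$ a.e.\ on $\{\lambda>0\}$. Hence $\varphi\theta_\sigma\in\CC$ and $\langle\pi,\varphi\theta_\sigma\rangle\ge0$. Using $k\ge0$ and $\nabla q\cdot\nabla\theta_\sigma\ge0$, we obtain
\[
\langle\pi,\varphi\rangle\ge\langle\pi,\varphi(1-\theta_\sigma)\rangle\ge-\int(1-\theta_\sigma)\big(\varphi q/\beta+\nabla q\cdot\nabla\varphi\big)\,dx .
\]
The right-hand side tends to zero as $\sigma\searrow0$. Thus $\pi\ge0$, and Theorem~\ref{th:known}(iv) applies.
\end{proof}

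\section{Classification of the Local Solutions}\label{sec:6}

For the trapping components, put $\delta_i:=\frac12\int_{D_i}(y_d-\psi)^2\,dx>0$.

\begin{theorem}[All Local Solutions for Small Tikhonov Parameters]\label{th:main}
Under Assumption~\ref{ass:nd}, there is $\alpha_0>0$ such that the following holds for every $\alpha\in(0,\alpha_0)$.
\begin{enumerate}
\item Problem \eqref{P} has exactly $2^m$ local solutions. They can be labeled $u^I$, $I\subset\{1,\dots,m\}$, so that $S(u^I)=\psi$ on $D_i$ for $i\in I$, and $S(u^I)>\psi$ on all other components of $\Omega\cap\{y_d>\psi\}$.
\item For a strongly stationary control $u$, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $u$ is a local solution;
\item $u$ satisfies the quadratic growth condition \eqref{eq:growth} for some $c,r>0$;
\item $u$ satisfies the sufficient condition \eqref{eq:comp} for some $\beta\ge0$;
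\item each $D_i$ is either contained in the contact set $\Lambda$ or disjoint from it.
\end{enumerate}
\item The control $u^\emptyset$ is the unique global solution and satisfies \eqref{eq:growth} with $r=\infty$. If $m=0$, it is the only strongly stationary control. If $m\ge1$, it is the only strongly stationary control with $J(u)\le\min J+\frac12\min_i\delta_i$.
\end{enumerate}
Moreover, as $\alpha\to0$, we have $S(u^I)\to\psi+w_0^I$ locally uniformly in $\Omega$ and $J(u^I)-J(u^\emptyset)\to\sum_{i\in I}\delta_i$.
\end{theorem}

\begin{proof}
Throughout, $\alpha$ is small. We call a strongly stationary control \emph{clean} if $w=0$ in $D_i\cap\{w_d\ge\kappa\}$ for all $i\in I(u)$.

\emph{Step 1: Local solutions are clean.} Let $i\in I(u)$, and let $x_0\in D_i$ satisfy $w_d(x_0)\ge\kappa$. In $B_{2\eps}(x_0)$, we have $g\ge\kappa/2$ and $f\ge\kappa$, and $w$ is uniformly small by \eqref{eq:conv}. Since $\eps^4/\alpha=4$, Theorem~\ref{th:clear}(ii) with $R=\eps$ gives $w(x_0)=0$.

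\emph{Step 2: A clean control is determined by its pattern and satisfies \textup{(c)} and \textup{(d)}.} Let $u$ be clean and $I:=I(u)$. Proposition~\ref{prop:str}(ii) and Lemma~\ref{lem:layer} give $w=0$ in $N_I$. This proves (d), and shows that $\lambda=f\ge\kappa$ in $N_I$. Consider the modified desired state
\[
y_d^I:=\begin{cases}\psi-\kappa&\text{in }N_I,\\ y_d&\text{in }\Omega\setminus N_I.\end{cases}
\]
Replacing $y_d$ by $y_d^I$ changes $\eta$ into $\tilde\eta:=\eta+(w_d+\kappa)\one_{N_I}$. All elements of $\CC$ vanish a.e.\ in $N_I$, so $u$ is strongly stationary for the modified problem as well. By Proposition~\ref{prop:str}(i) and $\sqrt\alpha=\eps^2/2$,
\[
2w-(y_d^I-\psi)\ge\min(c\eps,\kappa)\ge\sqrt\alpha f\quad\text{in }\Omega .
\]
By Lemma~\ref{lem:cert}, $u$ is the unique global solution of the modified problem, with global quadratic growth. That problem depends only on $I$, so there is at most one clean control with pattern $I$. The lemma also gives $p+\sqrt\alpha\,w\ge0$ and $\tilde\eta\ge0$. Hence \eqref{eq:comp} holds for the original problem with $\beta:=1+\|w_d\|_{L^\infty}/\kappa$.

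\emph{Step 3: Proof of \textup{(ii)}.} Condition (d) implies that $u$ is clean, and so does (a) by Step~1. Clean controls satisfy (c) and (d) by Step~2. Finally, (c) implies (b) by Theorem~\ref{th:known}(iv), and (b) implies (a).

\emph{Step 4: Proof of \textup{(iii)}.} Let $J_0:=\frac12\|w_d^-\|_{L^2}^2$. Since $w\ge0$, every control satisfies
\begin{equation}\label{eq:lower}
J(u)\ge J_0+\frac12\int_{\Omega\cap\{w_d>0\}}(w-w_d)^2\,dx+\frac\alpha2\|u\|_{L^2}^2 .
\end{equation}
The function $\max(y_d,\psi)$ can be approximated in $L^2(\Omega)$ by elements of $K\cap H^2(\Omega)$, and these are attainable states. Therefore $\min J\to J_0$ as $\alpha\to0$. If $u$ is strongly stationary and $i\in I(u)$, then \eqref{eq:conv} and \eqref{eq:lower} give $J(u)\ge J_0+\delta_i-o(1)$, uniformly in $u$. So every strongly stationary control as in (iii) has the empty pattern, and is trivially clean. This applies in particular to global solutions. Since $y_d^\emptyset=y_d$, assertion (iii) follows from Step~2.

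\emph{Step 5: Proof of \textup{(i)}.} By Steps 1 and 2, there is at most one local solution with a given pattern $I$. To construct one, let $w,p,\eta,\CC$ belong to $u^\emptyset$. On the collars $N_i\cap\{w_d<-\kappa\}$, we have $w=0$ by Proposition~\ref{prop:str}(ii). Hence $\lambda=f$ and $p=0$ a.e.\ there. It follows that $w\one_{N_I}\in H^2(\Omega)$ and $p\one_{N_I}\in H^1(\Omega)$ have compact support in $N_I$. Define
\[
w^I:=w\one_{\Omega\setminus N_I},\qquad u^I:=u_{\psi+w^I}=u^\emptyset\one_{\Omega\setminus N_I}.
\]
The critical cone of $u^I$ is $\CC^I=\{z\in\CC\mid z=0\text{ a.e.\ in }N_I\}$, and it contains $-\alpha u^I=p\one_{\Omega\setminus N_I}$. The multiplier $\eta^I$ of $u^I$ differs from $\eta$ by a distribution with compact support in $N_I$. So $\langle\eta^I,z\rangle=\langle\eta,z\rangle\ge0$ for all $z\in\CC^I$. Thus $u^I$ is strongly stationary, has pattern $I$, and satisfies (d). By Step~3, it is a local solution. Its state exceeds $\psi$ on the remaining components by Proposition~\ref{prop:str}(i).

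The convergence of the states is \eqref{eq:conv}. By Lemma~\ref{lem:bound}, it also holds in $L^2(\Omega)$. Since $\alpha\|u^I\|_{L^2}^2\le\alpha\|u^\emptyset\|_{L^2}^2\to0$ by \eqref{eq:lower}, the objective values converge as claimed.
\end{proof}

\begin{remark}~
\begin{itemize}
\item A subharmonic obstacle has $m=0$, in agreement with \cite[Corollary~5.3]{CW}. For small $\alpha$ and under Assumption~\ref{ass:nd}, the theorem gives the exact criterion: the local solution is unique if and only if there is no trapping component.
\item By \textup{(iii)}, a descent method whose iterates converge to a strongly stationary point finds the global solution as soon as it is started below the level $\min J+\frac12\min_i\delta_i$. This gap does not shrink as $\alpha\to0$.
\item The threshold $\alpha_0$ depends on the data and is obtained by compactness, so it is not explicit. We make no claim about the equivalences in \textup{(ii)} for larger $\alpha$ or in the presence of control constraints.
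\end{itemize}
\end{remark}

\section{A Counterexample: A Continuum of Non-Optimal Strongly Stationary Points}\label{sec:7}

Second-order information entered the proof only through Theorem~\ref{th:clear}(ii). The following example shows that it cannot be avoided.

Let $\Omega:=(-3,3)$ and $\psi(x):=-x^2/2$, so that $f\equiv1$. Choose an even function $y_d$ with $y_d(\pm3)=0$ such that $w_d=1$ on $(-1,1)$ and $w_d$ has exactly two zeros in $(1,3)$, both simple. Then Assumption~\ref{ass:nd} holds with $m=1$ and $(-1,1)\subset D_1$. For $\sigma\in[1,2]$, let $V$ solve
\[
V''''+\alpha V=1\ \text{ in }(-\sigma,\sigma),\qquad V(\pm\sigma)=V'(\pm\sigma)=0 .
\]
As $\alpha\to0$, the even function $V$ converges to $(\sigma^2-X^2)^2/24$ in $C^4$, uniformly in $\sigma$. The second derivative of this limit at $\pm\sigma$ is $\sigma^2/3$. Hence, for small $\alpha$, there is $\sigma\in(1,2)$ with $V''(\pm\sigma)=1$ and $V>0$ in $(-\sigma,\sigma)$.

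For $|x_0|<1/2$, let $U:=(x_0-\sigma\sqrt\alpha,\,x_0+\sigma\sqrt\alpha)$, and define
\[
b(x):=\alpha V\Big(\frac{x-x_0}{\sqrt\alpha}\Big)\one_U(x),\qquad u:=u^{\{1\}}+(1-b'')\one_U .
\]
Then $S(u)=S(u^{\{1\}})+b$, and the critical cone of $u$ is $\CC^{\{1\}}\oplus H_0^1(U)$. This cone contains $p=-\alpha u$, because $1-b''$ vanishes at the endpoints of $U$. The multiplier $\eta$ equals $b-1+\alpha b''''=0$ in $U$, and it agrees with $\eta^{\{1\}}$ on $\CC^{\{1\}}$. So $u$ is strongly stationary for every $x_0$. It violates condition (d) of Theorem~\ref{th:main} and is therefore not locally optimal. For all small $\alpha$, this problem thus has a continuum of strongly stationary points but exactly two local solutions.

\end{document}
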